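\documentclass[12pt]{article}
\usepackage{a4wide,bm,amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ent}{\mathfrak{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp Confidence Limits for Traces and Entropies\\ Sampled with Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic form of an unknown real symmetric matrix is evaluated at $N$
independent random sign vectors. We determine how much confidence an error bar
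for the trace can carry if it is computed from these values alone. The sample
range, enlarged by a universal factor, misses the trace with probability at most
$(3/4)^N+(1/4)^N$. In dimension three or more, no bounded,
translation-equivariant error bar does better. We then study the adaptive entropy
algorithm of Wihler, Bessire and Stefanov. In the worst case over all matrices and
polynomial degrees, its nominal failure probability $\alpha$ is in reality
$(1+o(1))(3/4)^{\lceil2\log(2/\alpha)\rceil}\asymp\alpha^{0.575\ldots}$ as
$\alpha\to0$. Replacing the factor $2$ in its sample size by $1/\log(4/3)$
restores the guarantee for small $\alpha$, and no smaller factor does.
\end{abstract}

\section{Introduction}

When a matrix is too large to be diagonalized, its von Neumann entropy is usually
estimated by random sampling, and the estimate is useful only together with an
error bar. Error bars derived from a priori information tend to be very wide. It
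is therefore tempting to read them off the observed scatter of the samples, as
Wihler, Bessire and Stefanov do in~\cite{WBS}. This article determines how far
that idea can be taken.

\subsection*{An error bar from the observed range}

Let $\bm A\in\mathbb{R}^{m\times m}$ be symmetric with spectrum in
$[0,x_0\gamma_0]$, where $x_0,\gamma_0>0$. With $\LL(x)=x\log x$, its entropy is
\[
\Ent(\bm A)=-\tr\LL(\bm A)=-\gamma_0\tr\LL(\gamma_0^{-1}\bm A)-\log(\gamma_0)\tr\bm A .
\]
The Chebyshev truncation $p_n$ of $\LL$ of degree $n\ge1$ satisfies
$|\LL-p_n|\le x_0/(2n(n+1))$ on $[0,x_0]$; see \cite[Proposition~3.1]{WBS}. Set
\begin{equation}\label{eq:B}
\bm B=\gamma_0p_n(\gamma_0^{-1}\bm A),\qquad \theta=\frac{mx_0\gamma_0}{n(n+1)} .
\end{equation}
Following Hutchinson~\cite{Hu}, one draws independent uniform vectors
$\bm\omega_i\in\Omega^m=\{-1,1\}^m$ and computes the samples
$\xi_i=\bm\omega_i^\top\bm B\bm\omega_i$. Let $\bar\xi_N$ be the mean and
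$R_N=\xi_{\max}-\xi_{\min}$ the range of the first $N$ samples. The estimate
$\widetilde\Ent(\bm A)=-\bar\xi_N-\log(\gamma_0)\tr\bm A$ then obeys
\begin{equation}\label{eq:split}
|\widetilde\Ent(\bm A)-\Ent(\bm A)|\le\frac\theta2+|\bar\xi_N-\tr\bm B| .
\end{equation}
According to \cite[Theorem~4.3 and Remark~4.4]{WBS}, the error is below
\begin{equation}\label{eq:tau}
\tau=\frac\theta2+\frac{R_N+\theta}{2}\sqrt{\frac TN},
\qquad\text{where } T=2\log\frac2\alpha ,
\end{equation}
with probability at least $1-\alpha$. Algorithm~4.5 of that paper keeps sampling
until $\tau\le\theta$.

The argument for \eqref{eq:tau}, which is adapted from~\cite{BFG}, inserts the
\emph{observed} extremes into Hoeffding's inequality. That inequality requires
bounds that are fixed in advance, and the conclusion is in fact false. In
Section~\ref{sc:examples} we give a $3\times3$ density matrix for which the
$95\%$ error bar fails more than $10\%$ of the time.

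For arbitrary distributions nothing could be saved, since their means admit no
useful confidence intervals~\cite{BS}. Quadratic forms in random signs behave much
better, uniformly in the matrix and its size.

\subsection*{New results}

Throughout, let
\[
\pi_N=\Bigl(\frac34\Bigr)^N+\Bigl(\frac14\Bigr)^N,\qquad
\kappa=\log\frac43=0.2876\ldots
\]
\begin{itemize}
\item \emph{The best possible confidence} (Theorem~\ref{th:exact}). For every real
symmetric $\bm B$ and every $N$, the interval
$[\xi_{\min}-64R_N,\xi_{\max}+64R_N]$ misses $\tr\bm B$ with probability at most
$\pi_N$. For $m\ge3$, every bounded interval computed from the samples alone has
worst-case failure probability at least $(3/4)^N$, and at least $\pi_N$ if it is
translation-equivariant. Thus eleven samples are necessary and sufficient for a
$95\%$ error bar of this kind. The rule in~\cite{WBS} can stop after eight.

\item \emph{Hoeffding's inequality with the observed range}
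(Theorem~\ref{th:hoeffding} and Lemma~\ref{lm:I}). For every real symmetric
$\bm B$,
\[
P\bigl(|\bar\xi_N-\tr\bm B|>sR_N\bigr)\le10N^2e^{-NI(s)} .
\]
The explicit rate $I(s)$ equals Hoeffding's rate $2s^2$ for $s\le1/20$, and tends
to $\kappa$ as $s\to\infty$. It is asymptotically optimal at both ends.

\item \emph{The true failure probability of the adaptive algorithm}
(Theorem~\ref{th:stop}). Over all matrices and degrees, its supremum is
$(1+O(e^{-cT}))(3/4)^{\lceil T\rceil}$ for an absolute constant $c>0$. The choice
$T=\kappa^{-1}\log(2/\alpha)$ is therefore valid for small $\alpha$. The resulting
minimum sample size is asymptotically optimal among all sequential rules that use
only the samples (Proposition~\ref{pr:seq}).
\end{itemize}
All three results rest on a threshold at probability $3/4$. A non-constant sample
can take a single value with probability $3/4$. We show that an interval of any
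\emph{larger} probability has length at least $1/17$ of the standard deviation,
and we bound the bias caused by conditioning on it.

\subsection*{Earlier work}

The polynomial error bound of~\cite{WBS} was sharpened by Benzi, Rinelli and
Simunec~\cite{BRS}. Derezi\'nski, Epperly and Meyer~\cite{DEM} showed that
polynomial approximation limits all matrix-vector methods for spectral sums of
sufficiently large matrices. Our subject is the other source of error, namely the
sampling.

The standard tail bounds for Hutchinson's estimator~\cite{AT,CK} are a priori
bounds, expressed through the trace or norms of $\bm B$. The adaptive method
of~\cite{PCK} uses Gaussian vectors and the full products $\bm B\bm\omega_i$.
Error estimates from the sample variance are surveyed in
\cite[Section~8.6]{EKN}. They can be made rigorous under a kurtosis
bound~\cite{HJLO}, but this does not identify the best confidence.

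Closest to our first result are dimension-free lower bounds on the probability
that a sample is at least its mean. Veraar~\cite{Ve} obtained about $0.031$, and
Dvo\v r\'ak and Klein \cite[Theorem~1.4]{DK} obtained $0.035$. The latter bound
shows that $[\xi_{\min},\xi_{\max}]$ misses the trace with probability at most
$0.965^N+0.035^N$, which reaches $5\%$ at $N=85$. To our knowledge, neither the
optimal confidence nor the behaviour of the stopping rule of~\cite{WBS} was known.
The techniques that we borrow are credited where they are used.

\medskip
Section~\ref{sc:dirichlet} proves an inequality on the discrete cube, and
Section~\ref{sc:windows} establishes the threshold at $3/4$.
Section~\ref{sc:fixed} treats a fixed number of samples, and
Section~\ref{sc:stop} the adaptive algorithm. The matrices behind the lower bounds
for the entropy are presented in Section~\ref{sc:examples}, and
Section~\ref{sc:conclusions} concludes.

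In Sections~\ref{sc:dirichlet}--\ref{sc:fixed}, $\bm B$ is an arbitrary real
symmetric $m\times m$ matrix. We write
\[
X=\bm\omega^\top\bm B\bm\omega-\tr\bm B=2\sum_{i<j}B_{ij}\omega_i\omega_j,
\qquad \sigma^2=\E X^2,
\]
as well as $X_i=\xi_i-\tr\bm B$ and $\bar X_N=\bar\xi_N-\tr\bm B$. Note that
$\E X=0$ and that $-X$ is of the same form as $X$. Finally, $x_+=\max(x,0)$, and
$\E[Y;G]$ is the expectation of $Y$ times the indicator of the event $G$.

\section{Monte-Carlo Samples and the Dirichlet Form}\label{sc:dirichlet}

We begin with the published results that will be needed.

\begin{proposition}\label{pr:known}
\begin{enumerate}
\item[(a)] {\rm(\cite{Ho})} If $Y_1,\ldots,Y_k$ are independent, have mean $M$, and
lie in a fixed interval of length $w>0$, then
$P(|\sum_i(Y_i-M)|\ge tw)\le2e^{-2t^2/k}$ for $t\ge0$.
\item[(b)] {\rm(\cite[Theorem~1.3]{DK})} A sum $S=\sum_ja_j\omega_j$ with variance
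$s^2>0$ satisfies $P(|S|>0.35s)\ge1/2$.
\item[(c)] {\rm(Bonami's inequality, \cite[Theorem~9.21]{OD})} For $k\ge2$ we have
$(\E|X|^k)^{1/k}\le(k-1)\sigma$.
\end{enumerate}
\end{proposition}

For $f:\Omega^m\to\mathbb{R}$, let $f^{(i)}$ be the function obtained by reversing
the $i$-th sign in the argument. The Dirichlet form is
\[
\D(f,g)=\frac12\sum_{i=1}^m\E\bigl[(f-f^{(i)})(g-g^{(i)})\bigr]
=\E\Bigl[f\sum_{i=1}^m(g-g^{(i)})\Bigr],\qquad \D(f)=\D(f,f).
\]
A product $g$ of $k$ distinct coordinates satisfies $\sum_i(g-g^{(i)})=2kg$. In
particular,
\begin{equation}\label{eq:eigen}
\D(f,X)=4\,\E[fX]\qquad\text{for every }f .
\end{equation}
If $f$ is \emph{even}, that is, $f(-\bm\omega)=f(\bm\omega)$, then its expansion
in these orthonormal products involves only even $k$. This gives the Poincar\'e
inequality for even functions (cf.~\cite{KLO}),
\begin{equation}\label{eq:poincare}
H(f):=\D(f)-4\Var f\ge0 .
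\end{equation}

We need to know that \eqref{eq:poincare} improves as soon as the support of $f$
has probability below $1/4$. The rearrangement and the induction in the next proof
follow Samorodnitsky~\cite{Sa}, who bounded $\D(f)$ for general $f$. The
additional point is that the rearranged halves of an even function are again even,
so that the induction can be run on $H$.

\begin{proposition}\label{pr:H}
Let $f\ge0$ be even, with $\mu=P(f>0)>0$. Then
\[
H(f)\ge\Bigl(\frac1\mu-4\Bigr)(\E f)^2 .
\]
\end{proposition}

\begin{proof}
For $\mu\ge1/4$ the claim follows from \eqref{eq:poincare}, and this covers
$m\le2$. Let $\mu<1/4$ and use induction on $m$. On $\Omega^{m-1}$ define
\[
g_0=\max\{f(\cdot,1),f(\cdot,-1)\},\qquad g_1=\min\{f(\cdot,1),f(\cdot,-1)\}.
\]
Both functions are even, because $f(-\bm\omega',\pm1)=f(\bm\omega',\mp1)$. Put
$\mu_j=P(g_j>0)$, $e_j=\E g_j$ and $\bar e=\E f$. Then $\mu_0+\mu_1=2\mu$ and
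$e_0+e_1=2\bar e$. Moreover, $\mu_1<1/4$ and $0<\mu_0<1/2$.

Sorting two pairs of numbers does not increase their Euclidean distance. Applying
this along each edge in the first $m-1$ directions gives
\[
\D(f)\ge\tfrac12\bigl(\D(g_0)+\D(g_1)\bigr)+\tfrac12\E(g_0-g_1)^2 .
\]
Since $g_0-g_1$ vanishes where $g_0$ does, the Cauchy--Schwarz inequality yields
$\E(g_0-g_1)^2\ge(e_0-e_1)^2/\mu_0$. Also,
$\Var f=\frac12(\Var g_0+\Var g_1)+\frac14(e_0-e_1)^2$. Hence
\begin{equation}\label{eq:step}
H(f)\ge\tfrac12\bigl(H(g_0)+H(g_1)\bigr)+\Bigl(\frac1{2\mu_0}-1\Bigr)(e_0-e_1)^2 .
\end{equation}
If $\mu_1=0$, then $e_1=0$, and quotients with numerator $e_1^2$ are read as zero
below.

Suppose that $\mu_0\le1/4$. The last coefficient in \eqref{eq:step} is then at
least one. By the induction hypothesis and Cauchy--Schwarz,
\[
H(f)\ge\frac12\Bigl(\frac{e_0^2}{\mu_0}+\frac{e_1^2}{\mu_1}\Bigr)
-2e_0^2-2e_1^2+(e_0-e_1)^2\ge\frac{\bar e^2}\mu-4\bar e^2 .
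\]

Suppose that $\mu_0>1/4$. Put $r=2-4\mu_0\in(0,1)$, $a=2\mu_1/(1-4\mu_1)$ and
$a'=\mu_0/r$. We use \eqref{eq:poincare} for $g_0$ and the induction hypothesis for
$g_1$. Since $e_0-e_1=2(\bar e-e_1)$, we obtain
\[
H(f)\ge\frac{e_1^2}{a}+\frac{(\bar e-e_1)^2}{a'}\ge\frac{\bar e^2}{a+a'} .
\]
Finally, $r-4\mu_1=2-8\mu>0$, and
\[
\frac\mu{1-4\mu}-a'=\frac{\mu_0+\mu_1}{r-4\mu_1}-\frac{\mu_0}r
=\frac{2\mu_1}{r(r-4\mu_1)}\ge a .
\]
Thus $1/(a+a')\ge1/\mu-4$, as required.
\end{proof}

As a consequence, a rare tail of $X$ cannot lie far beyond the point where it
begins. Let $\phi(q)=q(5-8q)$, which is increasing on $[0,1/4]$.

\begin{corollary}\label{co:tail}
For $t\in\mathbb{R}$ and $q=P(X>t)$,
\[
(1-8q)\,\E[X;X>t]\le t\,\phi(q).
\]
\end{corollary}

\begin{proof}
We may assume $q>0$. The function $f=(X-t)_+$ is even. It is a nondecreasing,
$1$-Lipschitz function of $X$, so \eqref{eq:eigen} gives
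\[
\D(f)\le\D(f,X)=4\E f^2+4t\,\E f .
\]
Therefore $H(f)\le4(\E f)^2+4t\,\E f$, and Proposition~\ref{pr:H} implies
$(1-8q)\E f\le4tq$. Now substitute $\E f=\E[X;X>t]-tq$.
\end{proof}

\section{Intervals of Probability Above Three Quarters}\label{sc:windows}

The basic obstruction is the form
\begin{equation}\label{eq:three}
X=(\omega_1+\omega_2+\omega_3)^2-3=
\begin{cases}-2&\text{with probability }3/4,\\ 6&\text{with probability }1/4.\end{cases}
\end{equation}
Here an interval of length zero has probability $3/4$ and does not contain the
mean. It is classical that a non-constant quadratic polynomial on $\Omega^m$ has
no larger atom \cite[Lemma~3.5]{OD}. The following theorem is a robust version
with no loss in the probability.

\begin{theorem}\label{th:window}
Let $W=[y,z]$ have length $w\ge0$, and suppose that $P(X\in W)>3/4$. Then
$\sigma\le17w$, and the distance from $0$ to $W$ is at most $10w$.
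\end{theorem}

\begin{proof}
We may assume $\sigma>0$. The difference
$d_i=X-X^{(i)}=4\sum_{j\ne i}B_{ij}\omega_i\omega_j$ is a linear combination of
independent signs. Its variance $s_i^2$ therefore satisfies $\E d_i^4\le3s_i^4$.
By \eqref{eq:eigen}, $\sum_is_i^2=2\D(X)=8\sigma^2$.

With probability greater than $1/2$, both $X$ and $X^{(i)}$ lie in $W$. Hence
$P(|d_i|>w)<1/2$, and Proposition~\ref{pr:known}(b) gives $s_i\le w/0.35$. With
$h=3.8w$ it follows that $t_i:=\sqrt3\,s_i^2\le h^2$.

Let $Y$ be the point of $[y-h,z+h]$ nearest to $X$. The product
$d_i(Y-Y^{(i)})$ is nonnegative everywhere, and it is at least $\min(d_i^2,h^2)$
when $X\in W$. For $s_i>0$, the bound $\min(x,t_i)\ge x-x^2/(4t_i)$ thus yields
\[
\E\bigl[d_i(Y-Y^{(i)})\bigr]\ge\E\min(d_i^2,t_i)-\frac{t_i}4
\ge s_i^2-\frac{3s_i^4}{4t_i}-\frac{t_i}4=\Bigl(1-\frac{\sqrt3}2\Bigr)s_i^2 .
\]
Summing over $i$ and using \eqref{eq:eigen}, we find
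$\E[XY]\ge(1-\sqrt3/2)\sigma^2$.

On the other hand, if $c$ is the midpoint of $W$, then
\[
\E(Y-c)^2\le\tfrac34(0.5w)^2+\tfrac14(4.3w)^2\le(2.2w)^2 .
\]
So $\E[XY]=\E[X(Y-c)]\le2.2w\sigma$, and $\sigma\le17w$ follows.

If $y>0$, Cantelli's inequality gives
$3/4<P(X\ge y)\le\sigma^2/(\sigma^2+y^2)$, whence $y\le\sigma/\sqrt3\le10w$. The
case $z<0$ is symmetric.
\end{proof}

\begin{remark}
Once all $s_i$ are known to be $O(w)$, one could also finish by the usual
combination of the invariance principle~\cite{MOO} and the Carbery--Wright
inequality~\cite{CW}. The truncation argument is more elementary and gives
explicit constants.
\end{remark}

For the analysis of sample means we need a second estimate, which becomes small
when $W$ holds almost all of the mass. Define
\[
b(\varepsilon)=\frac{\phi(\varepsilon)}{1-4\varepsilon}
=\frac{\varepsilon(5-8\varepsilon)}{1-4\varepsilon}\quad(0\le\varepsilon<1/4),
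\qquad b(1/4)=\infty .
\]

\begin{proposition}\label{pr:bias}
Let $W=[y,z]$ have length $w\ge0$, and let $\varepsilon=P(X\notin W)<1/4$. Then
the conditional mean $M=\E[X\mid X\in W]$ satisfies $|M|\le b(\varepsilon)w$.
\end{proposition}

\begin{proof}
By symmetry we may assume $M>0$, so that $z>0$. Put
\[
q_-=P(X<y),\quad q_+=P(X>z),\quad U_-=-\E[X;X<y],\quad U_+=\E[X;X>z]\ge0 .
\]
Since $\E X=0$, we have $U_-=(1-\varepsilon)M+U_+$. Corollary~\ref{co:tail},
applied to $-X$ and to $X$, gives
\begin{equation}\label{eq:twotails}
(1-8q_-)U_-\le-y\,\phi(q_-),\qquad (1-8q_+)U_+\le z\,\phi(q_+).
\end{equation}
Substitute for $U_-$ in the first inequality and add $M\phi(q_-)$ to both sides.
The result is
\begin{equation}\label{eq:M}
\bigl[1-4q_-+q_+(8q_--1)\bigr]M\le(M-y)\phi(q_-)+(8q_--1)U_+ .
\end{equation}
If $q_-\le1/8$, the bracket is at least $1-4\varepsilon$ and the right-hand side is
at most $w\phi(\varepsilon)$. This proves the claim in that case.

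If $q_->1/8$, then $q_+<1/8$ and $r=(8q_--1)/(1-8q_+)$ lies in $(0,1)$. Note that
$r\phi(q_+)=q_+(8q_--1)+4rq_+$. The second inequality in \eqref{eq:twotails}
therefore gives
\[
(8q_--1)U_+\le rz\,\phi(q_+)\le(z-M)\phi(q_+)+\bigl[q_+(8q_--1)+4q_+\bigr]M .
\]
Inserting this in \eqref{eq:M}, we obtain
\[
(1-4\varepsilon)M\le(M-y)\phi(q_-)+(z-M)\phi(q_+)\le w\phi(\varepsilon).\qedhere
\]
\end{proof}

\section{Error Bars for a Fixed Number of Samples}\label{sc:fixed}

Theorem~\ref{th:window} concerns a fixed interval, whereas the samples choose
their own. The next lemma shows that this freedom costs nothing in probability.

\begin{lemma}\label{lm:slide}
Let $Z_1,\ldots,Z_N$ be independent copies of a real random variable that gives
probability at most $3/4$ to each closed interval of length $6$. Then
$P(\max_iZ_i-\min_iZ_i\le1)\le\pi_N$.
\end{lemma}

\begin{proof}
Suppose first that each closed interval of length $2$ has probability at most
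$1/2$. Conditioning on $Z_1$ gives the bound $2\cdot2^{-N}$, which is at most
$\pi_N$ by convexity.

Otherwise, fix a closed interval of length $2$ with probability $a_0>1/2$, and call
it layer $0$. Layers $1$, $2$ and $3$ consist of the points whose distance from it
lies in $(0,1]$, $(1,2]$ and $(2,\infty)$, respectively. Denote their
probabilities by $a_1,a_2,a_3$, so that $1/4\le a_3<1/2$.

Samples of range at most one lie in two consecutive layers. Hence one of the
following occurs: all lie in layers $0$ and $1$; all lie in layer $3$; or none lies
in layer $0$ and at least one lies in layer $2$. These events have total
probability
\[
(a_0+a_1)^N+a_3^N+\bigl[(a_3+a_1+a_2)^N-(a_3+a_1)^N\bigr].
\]
By convexity, the bracket does not decrease when $a_3$ is replaced in it by
$a_0$. The total is thus at most $(1-a_3)^N+a_3^N\le\pi_N$.
\end{proof}

An \emph{error bar} is a map $J$ that assigns a bounded interval to each point of
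$\mathbb{R}^N$. It is \emph{translation-equivariant} if adding a constant to all
samples shifts the interval by that constant.

\begin{theorem}\label{th:exact}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] For every real symmetric matrix $\bm B$,
\[
P\bigl(\tr\bm B\notin[\xi_{\min}-64R_N,\ \xi_{\max}+64R_N]\bigr)\le\pi_N
\qquad\text{and}\qquad P(\sigma>103R_N)\le\pi_N .
\]
\item[(b)] Let $m\ge3$. For every error bar $J$ there is a symmetric
$\bm B\in\mathbb{R}^{m\times m}$ such that
$P(\tr\bm B\notin J(\xi_1,\ldots,\xi_N))\ge(3/4)^N$. If $J$ is
translation-equivariant, then $(3/4)^N$ can be replaced by $\pi_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $\sigma>0$. Put $Z=64\log|X|+K\sign X$ if $X\neq0$, and $Z=0$
otherwise. Since $X$ takes finitely many values, we can choose $K$ so large that
the values of $Z$ coming from $X<0$, $X=0$ and $X>0$ form three groups more than
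$6$ apart.

A closed interval of length $6$ then confines $X$ to $\{0\}$, or to a set
$\pm[y,e^{6/64}y]$ with $y>0$. As $e^{6/64}<1.1$, Theorem~\ref{th:window} shows
that each of these sets has probability at most $3/4$. So Lemma~\ref{lm:slide}
applies to $Z$.

If the trace lies outside the stated interval, then all $X_i$ have the same sign
and $\min_i|X_i|>64R_N$. The range of the $Z_i$ is then less than
$64\log(1+1/64)<1$. This proves the first bound. The second follows in the same way
with $Z=103X/\sigma$, because $6/103<1/17$.

(b) Let $\bm v=(1,1,1,0,\ldots,0)^\top$ and $\bm B=t(\bm v\bm v^\top-\bm I/m)$, so
that $\tr\bm B=2t$. A sample equals $0$ with probability $3/4$, and $8t$ otherwise.
Choose $t$ so large that neither $2t$ nor $-6t$ lies in $J(0,\ldots,0)$. Then $J$
fails when all samples equal $0$. If $J$ is translation-equivariant, it also fails
when all samples equal $8t$.
\end{proof}

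\begin{remark}
We have $(3/4)^{10}>0.05>\pi_{11}$, which explains the number eleven in the
introduction. The probability $\pi_N$ is exact, but we have not optimized the
factor $64$. It cannot be lowered below $1/2$: the form
$(\omega_1+\dots+\omega_6)^2-6$ lies in $\{-6,-2\}$ with probability $25/32>3/4$.
\end{remark}

We turn to error bars that shrink as $N$ grows. For $s>0$, define
\begin{equation}\label{eq:I}
I(s)=\min_{0\le\varepsilon\le1/4}\Bigl\{h(\varepsilon)+2\bigl(s-b(\varepsilon)\bigr)_+^2\Bigr\},
\qquad h(\varepsilon)=-\log(1-\varepsilon).
\end{equation}
The expression in braces is jointly continuous in $s$ and $\varepsilon$. Hence the
minimum is attained and $I$ is continuous. Taking $\varepsilon=1/4$ shows that
$I\le\kappa$.

\begin{theorem}\label{th:hoeffding}
For every real symmetric $\bm B$, every $N\ge1$ and every $s>0$,
\[
P\bigl(|\bar\xi_N-\tr\bm B|>sR_N\bigr)\le10N^2e^{-NI(s)} .
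\]
\end{theorem}

\begin{proof}
The bound exceeds one for $N\le2$, so let $N\ge3$. At the cost of a factor $N^2$,
we may require that $X_1$ is a smallest and $X_2$ a largest sample. Condition on
$X_1=y\le X_2=z$, and put $W=[y,z]$, $w=z-y$ and $\varepsilon=P(X\notin W)$. The
other samples all fall in $W$ with probability $(1-\varepsilon)^{N-2}$. If
$\varepsilon\ge1/4$, this is at most
$\frac{16}9e^{-N\kappa}\le\frac{16}9e^{-NI(s)}$, which suffices.

Let $\varepsilon<1/4$, so that
$(1-\varepsilon)^{N-2}\le\frac{16}9e^{-Nh(\varepsilon)}$. Given that they fall in
$W$, the other samples are independent with mean $M$, and
$|M|\le b(\varepsilon)w$ by Proposition~\ref{pr:bias}. If $w=0$, then
$\bar X_N=M=0$ and the event does not occur. If $w>0$, we use $|y+z-2M|\le w$ to see
that the event implies
\[
\Bigl|\sum_{i=3}^N(X_i-M)\Bigr|>\bigl(N(s-b(\varepsilon))-1\bigr)w .
\]

Put $d=(s-b(\varepsilon))_+$. If $Nd\ge1$, Proposition~\ref{pr:known}(a) bounds the
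conditional probability by
\[
2\exp\Bigl(-\frac{2(Nd-1)^2}{N-2}\Bigr)\le2e^{1-2Nd^2}.
\]
Here we used $Nd^2\le(Nd-1)^2/(N-2)+1/2$, which follows from Cauchy--Schwarz. If
$Nd<1$, then $2e^{1-2Nd^2}>1$, and the same bound holds trivially. It remains to
multiply the estimates and to note that $32e/9<10$.
\end{proof}

\begin{lemma}\label{lm:I}
Let $u(s)=2s/(1+2s)$. Then $I(s)=2s^2$ for $0<s\le1/20$, and
$I(s)>\kappa\,u(s)^2$ for all $s>0$.
\end{lemma}

\begin{proof}
Let $s\le1/20$ and $\beta=\min(s,b(\varepsilon))$. From
$b(\varepsilon)\le5\varepsilon/(1-4\varepsilon)$ we get
\[
h(\varepsilon)\ge\varepsilon\ge\frac\beta{5+4\beta}\ge4s\beta-2\beta^2=2s^2-2(s-\beta)^2 .
\]
So the braces in \eqref{eq:I} are at least $2s^2$, with equality at
$\varepsilon=0$.

For the second claim, we show that the braces exceed $\kappa u(s)^2$ for each
$\varepsilon$. This is clear at $\varepsilon=1/4$, and it holds at $\varepsilon=0$
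because $4\kappa<2$. Otherwise, put $x=4\varepsilon\in(0,1)$ and
$G=2+3x-2x^2\ge2$. Abbreviate $h=h(\varepsilon)$, $b=b(\varepsilon)$ and
$d=(s-b)_+$. Then
\[
u(b)=\frac{x(5-2x)}G,\qquad u'(b)=2v^2,\qquad\text{where }v=\frac{2(1-x)}G .
\]
Since $u$ is increasing and concave, Cauchy--Schwarz gives
\[
u(s)^2\le\bigl(u(b)+2v^2d\bigr)^2\le(h+2d^2)\Bigl(\frac{u(b)^2}h+2v^4\Bigr).
\]
It remains to show that the last factor is less than $1/\kappa$.

The function
\[
\Bigl(1-\frac{2\varepsilon}3\Bigr)\frac{h(\varepsilon)}\varepsilon
=1+\sum_{k\ge1}\frac{k-2}{3k(k+1)}\,\varepsilon^k
\]
has derivative at most $-\frac16+\frac1{36}$ on $[0,1/4]$. Comparison with its value
at $1/4$ yields $h\ge5\kappa x/(6-x)$. Together with $2\kappa<3/5$ and $G\ge2$, this
gives
\[
\kappa\Bigl(\frac{u(b)^2}h+2v^4\Bigr)
\le\frac{x(6-x)(5-2x)^2+12(1-x)^4}{5G^2}
=1-\frac{(1-x)(8-34x+44x^2-12x^3)}{5G^2}.
\]
The cubic equals $x+(x-\frac12)^2(32-12x)$, which is positive on $(0,1)$.
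\end{proof}

\begin{remark}
The rate is asymptotically optimal at both ends. For $X=\omega_1\omega_2$, the true
rate is $2s^2+O(s^4)$ as $s\to0$, by Cram\'er's theorem. For the form
\eqref{eq:three}, the probability in Theorem~\ref{th:hoeffding} is at least
$e^{-N\kappa}$ for every $s$. In particular, Hoeffding's rate $2s^2$ is false for the
observed range whenever $s>\sqrt{\kappa/2}=0.379\ldots$
\end{remark}

\section{Computing the Entropy with Prescribed Confidence}\label{sc:stop}

We return to the matrix $\bm B$ from \eqref{eq:B}. Combining \eqref{eq:split} with
Theorem~\ref{th:exact}(a), and with Theorem~\ref{th:hoeffding} and
Lemma~\ref{lm:I}, gives two valid replacements for \eqref{eq:tau}.

\begin{corollary}\label{co:valid}
Let $\bm A$ be real symmetric with spectrum in $[0,x_0\gamma_0]$. Fix $n,N\ge1$ and
$\alpha\in(0,1)$, and put $u=\bigl(\log(10N^2/\alpha)/(\kappa N)\bigr)^{1/2}$. Under
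the indicated condition, each of the bounds
\begin{align*}
|\widetilde\Ent(\bm A)-\Ent(\bm A)|&\le\frac\theta2+65R_N&&(\text{if }\pi_N\le\alpha),\\
|\widetilde\Ent(\bm A)-\Ent(\bm A)|&\le\frac\theta2+\frac{uR_N}{2(1-u)}&&(\text{if }u<1)
\end{align*}
holds with probability at least $1-\alpha$.
\end{corollary}

Next we let the samples determine $N$. For $T=2\log(2/\alpha)$, the following
procedure is Algorithm~4.5 of~\cite{WBS}, with its sample size rounded up to an
integer.

\begin{algorithm}\label{alg}
Let $\bm A$ be real symmetric with spectrum in $[0,x_0\gamma_0]$, let $n\ge1$, and
let $T\ge1$.
\begin{enumerate}
\item Draw samples until, for the first time, $N\ge T(1+R_N/\theta)^2$.
\item Output $\widetilde\Ent(\bm A)$ and $\tau=\theta/2+\rho$, where
$\rho=\frac12(R_N+\theta)\sqrt{T/N}$.
\end{enumerate}
\end{algorithm}

The procedure terminates because the samples are bounded, and it returns
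$\tau\le\theta$. Let $F(T)$ be the supremum of
$P(|\widetilde\Ent(\bm A)-\Ent(\bm A)|\ge\tau)$ over all admissible $m$, $\bm A$,
$x_0$, $\gamma_0$ and $n$. The guarantee intended in~\cite{WBS} is
$F(T)\le2e^{-T/2}$.

\begin{theorem}\label{th:stop}
There are absolute constants $c,C>0$ such that, for all $T\ge1$,
\[
\pi_{\lceil T\rceil}\le F(T)\le\pi_{\lceil T\rceil}+Ce^{-(\kappa+c)T}.
\]
In particular, $F(T)=(1+o(1))(3/4)^{\lceil T\rceil}$ as $T\to\infty$.
\end{theorem}

\begin{proof}
The lower bound is shown in Section~\ref{sc:triangle}. For the upper bound, let $N$
be the stopping time and $u=\sqrt{T/N}\le1$. By \eqref{eq:split}, failure implies
$|\bar X_N|\ge\rho>0$. In particular, we may assume $\sigma>0$. The stopping
condition is equivalent to $R_N\le(1-u)(R_N+\theta)$, and therefore
\begin{equation}\label{eq:rho}
uR_N\le2(1-u)\rho .
\end{equation}
Let $K\ge26$ be a large absolute constant, and put $N_1=\lceil KT\rceil$. We
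separate three kinds of failure according to the stopping time.

\emph{Early stops: $u\ge132/133$.} Here \eqref{eq:rho} gives $\rho\ge66R_N$, so
failure implies $|\bar X_N|>65R_N$. Then $X_1,\ldots,X_N$ have the same sign, and
their moduli exceed $64R_N\ge64R_{\lceil T\rceil}$. Consequently, the interval of
Theorem~\ref{th:exact}(a), built from the first $\lceil T\rceil$ samples, misses the
trace. All early failures together thus have probability at most
$\pi_{\lceil T\rceil}$.

\emph{Intermediate stops: $u<132/133$ and $N\le N_1$.} Put $s=u/(2(1-u))$, so that
$0<s<66$ and $u(s)=u$. By Lemma~\ref{lm:I}, the ratio $I(s)/u(s)^2$ is at least
$1/2$ on $(0,1/20]$. On $[1/20,66]$ it is continuous and larger than $\kappa$. So it
is at least $\kappa+c_1$ on $(0,66]$, for an absolute constant $c_1>0$. It follows
that $NI(s)\ge(\kappa+c_1)T$.

By \eqref{eq:rho}, failure implies $|\bar X_N|>s'R_N$ for every $s'<s$. For each
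possible value of $N$, we apply Theorem~\ref{th:hoeffding} and let $s'\uparrow s$.
Summing over these values gives the bound $10N_1^3e^{-(\kappa+c_1)T}$.

\emph{Late stops: $N>N_1$.} The procedure did not stop at $N-1$, so
$N-1<T(1+R_N/\theta)^2$. Hence
\[
\rho\ge\frac\theta2\sqrt{1-1/N}\ge t:=0.49\,\theta .
\]

We first bound the range from below. Let $\eta=10^{-4}/2$. Let $y$ be the least
value with $P(X\le y)\ge\eta$, and $z$ the greatest value with $P(X\ge z)\ge\eta$.
The interval $W=[y,z]$, of length $w$, has $P(X\notin W)\le10^{-4}$. The conditional
variance of $X$ on $W$ is at most $w^2/4$. Proposition~\ref{pr:bias},
Cauchy--Schwarz and Proposition~\ref{pr:known}(c) therefore give
\[
\sigma^2=\E[X^2;X\in W]+\E[X^2;X\notin W]
\le\Bigl(\frac14+b(10^{-4})^2\Bigr)w^2+0.09\,\sigma^2 .
\]
Thus $w\ge1.9\sigma$. Outside an event of probability $2e^{-\eta KT}$, the first
$N_1$ samples include one that is at most $y$ and one that is at least $z$. In that
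case $R_{N_1}\ge1.9\sigma$, and a late stop satisfies
\[
N\ge N_2:=\max\{KT,\ 3.61\,T\sigma^2/\theta^2\}\ge1.9\sqrt K\,T\sigma/\theta .
\]

It remains to control the sample mean beyond $N_2$. By
Proposition~\ref{pr:known}(c),
\[
\E e^{aX}\le1+\frac{a^2\sigma^2}2+\sum_{k\ge3}(e|a|\sigma)^k\le e^{0.55a^2\sigma^2}
\qquad\text{for }|a|\sigma\le c_0,
\]
where $c_0>0$ is an absolute constant. Choose
$a=\min\{t/(1.1\sigma^2),c_0/\sigma\}$. The two sequences
$\exp(\pm ak\bar X_k-0.55a^2\sigma^2k)$ are nonnegative supermartingales starting at
one, and $at-0.55a^2\sigma^2\ge at/2$. The maximal inequality yields
\[
P\bigl(|\bar X_k|\ge t\text{ for some }k\ge N_2\bigr)\le2e^{-N_2at/2}
\le2\exp\bigl(-T\min\{0.39,\ 0.46\,c_0\sqrt K\}\bigr).
\]
For $K$ large enough, late failures thus have probability at most $4e^{-0.39T}$.

Since $0.39>\kappa$ and $N_1=O(T)$, adding the three bounds proves the theorem.
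\end{proof}

\begin{corollary}\label{co:factor}
Run Algorithm~\ref{alg} with $T=a\log(2/\alpha)$, for a fixed $a>0$. As
$\alpha\to0$, its worst-case failure probability is of exact order
$\alpha^{a\kappa}$. It is at most $\alpha$ for all sufficiently small $\alpha$ if and
only if $a\ge1/\kappa=3.476\ldots$ For the choice $a=2$ of~\cite{WBS}, the exponent
is $2\kappa=0.575\ldots$
\end{corollary}

\begin{proof}
Use Theorem~\ref{th:stop} and
$\frac34(\alpha/2)^{a\kappa}\le(3/4)^{\lceil T\rceil}\le(\alpha/2)^{a\kappa}$.
\end{proof}

\section{Examples}\label{sc:examples}

The first two examples supply the lower bounds for the entropy. The third
revisits the computation reported in~\cite{WBS}.

\subsection{The Density Matrix of a Triangle}\label{sc:triangle}

Consider
\begin{equation}\label{eq:A}
\bm A=\frac16\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix}=\frac12\bm P,
\end{equation}
where $\bm P$ is the orthogonal projection onto the complement of $(1,1,1)^\top$.
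Then $\tr\bm A=1$ and $\Ent(\bm A)=\log2$. As suggested in
\cite[Remark~4.6]{WBS}, we take $x_0=1$ and the Gerschgorin bound $\gamma_0=2/3$.
This gives $\theta=2/(n(n+1))$ and
$\gamma_0\LL(\gamma_0^{-1}\bm A)=-\frac\kappa2\bm P$.

There are two kinds of sign vectors: $\bm\omega^\top\bm P\bm\omega$ equals $8/3$ with
probability $3/4$, and $0$ otherwise. Since $\bm B$ is a linear combination of
$\bm I$ and $\bm P$, a sample depends only on the kind of its vector. If $\LL$ were
used in place of $p_n$, the two kinds would give the estimates
\begin{equation}\label{eq:values}
\log2+\kappa/3\qquad\text{and}\qquad\log2-\kappa .
\end{equation}
Using $p_n$ changes each of these by at most $\theta/2$.

With probability $\pi_{\lceil T\rceil}$, the first $\lceil T\rceil$ vectors are of
one kind. The observed range is then zero, and the algorithm stops. For $n\ge6$ we
have $\theta\le1/21$, so its error is at least
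$\kappa/3-\theta/2>\theta\ge\tau$. This proves the lower bound in
Theorem~\ref{th:stop}. The same event refutes \eqref{eq:tau} for the fixed sample
size $N=8$ and $\alpha=0.05$. Table~\ref{tb} lists some values.

For instance, with $n=20$ the reported tolerance on this event is below $0.005$,
while the error exceeds $0.09$. Padding $\bm A$ with zeros gives the same lower bound
on the failure probability in any dimension $m\ge3$, provided that
$n(n+1)\ge11m$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\hline
nominal failure & earliest stop & failure probability & least $N$ with\\
probability $\alpha$ & $\lceil2\log(2/\alpha)\rceil$ & is at least & $\pi_N\le\alpha$\\
\hline\hline
$0.05$ & 8 & $0.100$ & 11\\
$0.01$ & 11 & $0.042$ & 17\\
$10^{-3}$ & 16 & $0.010$ & 25\\
$10^{-6}$ & 30 & $1.7\cdot10^{-4}$ & 49\\
\hline
\end{tabular}
\caption{The algorithm of~\cite{WBS} applied to the matrix \eqref{eq:A}, for any
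degree $n\ge6$.}
\label{tb}
\end{table}

\subsection{A Diagonal Matrix with the Same Samples}

On a diagonal matrix all samples coincide. Algorithm~\ref{alg} with the factor
$a=1/\kappa$ then uses $\kappa^{-1}\log(1/\alpha)+O(1)$ samples. No other stopping
rule improves the leading term, even if it is told the trace and the spectral
bound.

\begin{proposition}\label{pr:seq}
Let $m=3$, $x_0=1$, $\gamma_0=2/3$, $n\ge8$ and $0<\alpha<1/2$. Consider a possibly
randomized procedure that accesses the matrix only through $\xi_1,\xi_2,\ldots$,
stops after $N$ samples, and returns an interval of length at most $1/15$. Suppose
that this interval contains the entropy with probability at least $1-\alpha$, for
every real symmetric matrix of trace one with spectrum in $[0,2/3]$. Then, for some
diagonal matrix in this class,
\[
\E N\ge\frac{1-\alpha}\kappa\,\log\frac{1-\alpha}\alpha .
\]
\end{proposition}

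\begin{proof}
Let $\bm D_t=\diag(\frac13+t,\frac13,\frac13-t)$ for $0\le t\le1/3$. Its entropy runs
from $\log3>1.09$ to $\log3-\frac23\log2<0.64$. Its estimate
$\widetilde\Ent(\bm D_t)$ is deterministic, continuous in $t$, and within
$\theta/2\le1/72$ of the entropy. The first value in \eqref{eq:values} is
$0.789\ldots$ By the intermediate value theorem, some $\bm D=\bm D_t$ therefore has
exactly the sample that the matrix $\bm A$ from \eqref{eq:A} gives for vectors of the
first kind. Moreover,
\[
\Ent(\bm D)-\Ent(\bm A)\ge\kappa/3-\theta>1/15,
\]
so no output is correct for both matrices.

Run the procedure on $\bm D$. Let $S$ be the event that it succeeds, and put
$g=P(S)\ge1-\alpha$. Now run it on $\bm A$ with the same internal randomness. If the
first $N$ vectors are of the first kind, the two runs agree. By Jensen's inequality,
\[
\alpha\ge\E\bigl[(3/4)^N;S\bigr]\ge g\,e^{-\kappa\E[N\mid S]},
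\]
where the expectations refer to the run on $\bm D$. Hence
$\E N\ge g\kappa^{-1}\log(g/\alpha)$, and the claim follows.
\end{proof}

\subsection{The Two-Photon State}

The failures above occur when the degree is large relative to the dimension. The
quantum optics computation in \cite[Section~5.2]{WBS} has $m=0.72\cdot10^8$, $n=20$
and $\alpha=0.05$, and lies far from that regime. Take $x_0=1$, and assume that the
stored matrix has its spectrum in $[0,\gamma_0]$. Then $\theta=m\gamma_0/420$ and
\[
\sigma^2\le2\tr(\bm B^2)\le2m\gamma_0^2\Bigl(\frac1e+\frac1{840}\Bigr)^2 .
\]
At the stopping time we have $N\ge8$, and so
$\rho^2\ge\frac14\theta^2(1-1/N)\ge7\theta^2/32$. Doob's inequality for the reversed
martingale $(\bar X_k)_{k\ge8}$ bounds the failure probability by
$4\sigma^2/(7\theta^2)<4\cdot10^{-4}$. Under these assumptions the error bar reported
there is valid, although not for the reason given.

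\section{Conclusions}\label{sc:conclusions}

The observed range of Hutchinson samples does yield rigorous error bars, for every
real symmetric matrix and with no a priori bound on it. Their reliability is governed
by the number $3/4$:
\begin{itemize}
\item In dimension at least three, the best worst-case failure probability of a
translation-equivariant error bar from $N$ samples is exactly $(3/4)^N+(1/4)^N$.
\item The stopping rule of~\cite{WBS} asymptotically attains this value at its
earliest stopping time. For small $\alpha$, its guarantee is restored by changing one
constant from $2$ to $1/\log(4/3)$.
\end{itemize}
Our lower bounds concern procedures that see only the scalar samples from sign
vectors. They do not apply to Gaussian vectors, or to methods that inspect the matrix
entries or the products $\bm B\bm\omega_i$. The constants in Theorem~\ref{th:stop} are
not explicit, so a guarantee at a given moderate level should be taken from
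Corollary~\ref{co:valid}. We do not know the best factor in
Theorem~\ref{th:exact}(a), which lies between $1/2$ and $64$, or the exact rate in
Theorem~\ref{th:hoeffding} for intermediate $s$.

\end{document}
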